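# A Sandwich Theorem with Broken Circuits

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Sandwich theorem places the size of a set system $S$ between the number of sets it strongly shatters and the number of sets it shatters [Pa, BR, BCDK, ARS]:
$$|\mathrm{sstr}(S)|\le |S|\le|\mathrm{str}(S)|.$$
Equality on either side characterizes the *shattering extremal* (SE) systems, which are the lopsided sets of Lawrence [La].

Moran [Mo, Theorem 6.4] describes both families through down-shifting. Every linear order $\pi$ of the $n$ coordinates shifts $S$ to a family $D_\pi(S)$ of $|S|$ sets, and
$$\mathrm{sstr}(S)=\bigcap_\pi D_\pi(S),\qquad \mathrm{str}(S)=\bigcup_\pi D_\pi(S).\tag{1}$$
In particular, $S$ is SE exactly when its $n!$ shifts coincide. Rónyai and Mészáros [RM, Me] obtained the second identity in terms of standard monomials, and showed that $n$ orders suffice to test for SE.

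These bounds are strict for many of the geometric systems in [Mo]. For the cells of three concurrent lines they read $4<6<7$. Here the exact count is Zaslavsky's formula [Za], which Las Vergnas proved for oriented matroids [LV]. Dorpalen-Barry, Proudfoot and Wang [DPW, Proposition 4.2] extended its broken circuit form to *complexes of oriented matroids* (COMs). This class, introduced by Bandelt, Chepoi and Knauer [BCK], contains the SE systems, the oriented matroids and the convex systems of [Mo].

These formulas assume the structure and deduce the size. In the opposite direction, Gärtner and Welzl [GW] recognized *uniform* oriented matroids by their size. General oriented matroids and COMs have characterizations of a metric kind, due to da Silva [dS] and to Knauer and Marc [KM].

### 1.1 Our results

We sharpen both sides of the Sandwich theorem for arbitrary systems, and we determine the case of equality. For every non-empty system $S$ and every order $\pi$ we define two families of "no broken circuit" sets, and prove
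$$\mathrm{sstr}(S)\subseteq \mathrm{snbc}_\pi(S)\subseteq D_\pi(S)\subseteq \mathrm{nbc}_\pi(S)\subseteq\mathrm{str}(S).$$
Every such system also has a poset of flats, with Möbius function $\mu$, and
$$|\mathrm{sstr}(S)|\ \le\ \sum_{F\text{ flat}}|\mu(F)|\ \le\ |S|\ \le\ \frac1{n!}\sum_\pi|\mathrm{nbc}_\pi(S)|\ \le\ |\mathrm{str}(S)|.$$
Our main theorem (Theorem 4.1) says that **each of the two middle inequalities is an equality if and only if $S$ is the set of topes of a COM**. That COMs attain equality is essentially the known counting formula. Our contribution is the inequalities for all systems and the two converses.

We also determine how many orders the original theorem needs (Section 5). For systems of VC-dimension at most $d$, we describe all sets of orders that test for SE. For fixed $d\ge2$ the least size is $\Theta(\log\log n)$, in place of the $n$ of [RM]. Without a bound on the VC-dimension, $n$ is optimal. The identities (1) need exactly $\binom n{\lfloor n/2\rfloor}$ orders.

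Finally, we deduce a converse of the Zaslavsky–Las Vergnas theorem (Section 6). It extends the theorem of Gärtner and Welzl from uniform matroids to all loopless matroids.

## 2 Systems, shifts and flats

### 2.1 Basic definitions

A **system** on a finite set $X$ is a set $S\subseteq\{+,-\}^X$. We put $n=|X|$, and write $W+x$ and $W-x$ for adding and removing an element.

A **sign vector** is an element $V\in\{+,-,0\}^X$, and $V^0$ denotes its zero set. The **composition** $V\circ V'$ agrees with $V$ outside $V^0$ and with $V'$ on $V^0$.

**Definition 2.1.** Let $S$ be a system on $X$.

- The **projection** of $S$ to $Y\subseteq X$ is $S[Y]=\{f|_Y: f\in S\}$.
- The **restriction** of $S$ by a sign vector $V$ is $S_V=\{f|_{V^0}: f\in S,\ f=V\text{ outside }V^0\}$.
- When a coordinate $e$ has been chosen, the **halves** $S_+,S_-$ are the restrictions that fix only $e$. Thus $S[X-e]=S_+\cup S_-$.
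- $S$ is **symmetric** if it is non-empty and $S=-S$.

The system $S$ **shatters** $Y$ if $S[Y]=\{+,-\}^Y$. It **strongly shatters** $Y$ if $S_V=\{+,-\}^Y$ for some $V$ with $V^0=Y$. These sets form the families $\mathrm{str}(S)$ and $\mathrm{sstr}(S)$, and $S$ is **SE** if the two families are equal. The **VC-dimension** is the largest size of a shattered set.

### 2.2 Down-shifting

The down-shift on $x$ changes $f(x)$ from $+$ to $-$ in every $f\in S$ for which the result is not already in $S$. Given a linear order $\pi$ of $X$, shift on all coordinates from the largest to the smallest. The sets $f^{-1}(+)$ of the resulting vectors form the family $D_\pi(S)$. We also write $\pi$ for the induced order on a subset of $X$.

**Lemma 2.2** ([Mo, Section 6]). *Let $\pi$ be $x_1<\dots<x_n$. Then $W\in D_\pi(S)$ if and only if*
$$Q_1 f(x_1)\ \cdots\ Q_n f(x_n):\quad f\in S,$$
*where $Q_i$ is $\forall$ for $x_i\in W$ and $\exists$ otherwise.*

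*Proof.* Let $e=x_1$. The shifts on the other coordinates act on the two halves separately. Hence, for $W\subseteq X-e$,
$$\begin{aligned}W\in D_\pi(S)&\iff W\in D_\pi(S_+)\cup D_\pi(S_-),\\ W+e\in D_\pi(S)&\iff W\in D_\pi(S_+)\cap D_\pi(S_-).\end{aligned}\tag{2}$$
The lemma follows by induction on $n$. ∎

We read the formula as a game in which the coordinates are set in increasing order. *Spoiler* sets those in $W$. *Builder* sets the others, and wins if the outcome lies in $S$. Shifts preserve size, and the remaining assertions below are immediate from the game.

- **(D1)** $D_\pi(S)$ has $|S|$ members, is closed under subsets, and lies between $\mathrm{sstr}(S)$ and $\mathrm{str}(S)$.
- **(D2)** An initial segment of $\pi$ belongs to $D_\pi(S)$ if and only if it is shattered. A final segment belongs to $D_\pi(S)$ if and only if it is strongly shattered.
- **(D3)** If $I$ is an initial segment, then $D_\pi(S[I])=\{W\in D_\pi(S):W\subseteq I\}$.

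Together, (D1) and (D2) give (1).

### 2.3 Two-sided sets and flats

Until the end of Section 4, $S$ is non-empty.

**Definition 2.3.** A set $Y$ is **two-sided** for $S$ if there is $p\in\{+,-\}^Y$ with $p\notin S[Y]$ and $-p\notin S[Y]$. Given an order $\pi$, the set $Y-\min Y$ is then a **broken set**. The family $\mathrm{nbc}_\pi(S)$ consists of the shattered sets that contain no broken set.

A two-sided set has at least two elements, and its supersets are two-sided. If $S[Y]$ is symmetric and $Y$ is not shattered, then $Y$ is two-sided. If $\emptyset\ne T\subseteq S$, then $\mathrm{nbc}_\pi(T)\subseteq\mathrm{nbc}_\pi(S)$.

The next definition applies Mandel's rule for recovering an oriented matroid from its topes (see [BLSWZ]) to an arbitrary system.

**Definition 2.4.** A sign vector $V$ is a **covector** of $S$ if $V\circ f\in S$ and $V\circ(-f)\in S$ for all $f\in S$. Equivalently, $S_V$ is symmetric and equals $S[V^0]$. The zero sets of covectors are the **flats** of $S$.

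**Lemma 2.5.**

1. *The covectors without zeros are the members of $S$.*
2. *If $V,V'$ are covectors, then so are $V\circ V'$ and $V\circ(-V')$.*
3. *If $V$ is a covector of $S$, then $V|_Y$ is a covector of $S[Y]$.*
4. *A subset of a flat is either shattered or two-sided.*

*Proof.* Items 1 and 3 are immediate. For signs $\varepsilon,\delta$ we have $(V\circ\varepsilon V')\circ\delta f=V\circ\varepsilon(V'\circ\varepsilon\delta f)$, which gives item 2. The projection to a subset of a flat is symmetric, which gives item 4. ∎

Thus $\emptyset$ is a flat, and flats are closed under intersection. If $W$ lies in a flat, let $\mathrm{cl}(W)$ be the smallest such flat. The Möbius function is defined by $\mu(\emptyset)=1$ and $\sum_{G\subseteq F}\mu(G)=0$ for every flat $F\neq\emptyset$, where $G$ ranges over flats.

**Definition 2.6.** Write $W_{\ge w}=\{x\in W:x\ge w\}$. The family $\mathrm{snbc}_\pi(S)$ consists of the sets $W$ that lie in a flat and satisfy
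$$w=\min\mathrm{cl}(W_{\ge w})\quad\text{for all }w\in W.$$

### 2.4 Complexes of oriented matroids

**Definition 2.7** ([BCK]). A **COM** is a set $L$ of sign vectors with the following two properties.

- *Face symmetry:* $V\circ(-V')\in L$ for all $V,V'\in L$.
- *Strong elimination:* let $V,V'\in L$, let $\Delta=\{y:V(y)=-V'(y)\ne0\}$, and let $x\in\Delta$. Then some member of $L$ is zero at $x$ and agrees with $V\circ V'$ outside $\Delta$.

We assume that $L$ has a member without zeros, and call such members **topes**. The COMs that contain the zero vector are the covector sets of loopless oriented matroids.

## 3 Inequalities

The goal of this section is the following refinement of the Sandwich theorem.

**Theorem 3.1.** *For every non-empty system $S$ and every order $\pi$,*
$$\mathrm{sstr}(S)\subseteq \mathrm{snbc}_\pi(S)\subseteq D_\pi(S)\subseteq \mathrm{nbc}_\pi(S)\subseteq\mathrm{str}(S),$$
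*and*
$$|\mathrm{sstr}(S)|\le\sum_{F\text{ flat}}|\mu(F)|\le|\mathrm{snbc}_\pi(S)|\le|S|\le|\mathrm{nbc}_\pi(S)|\le|\mathrm{str}(S)|.$$

The first two lemmas give one strategy for each player. They are counterparts, for arbitrary systems, of the circuit relations and the flags that Varchenko and Gelfand [VG] use for arrangements.

**Lemma 3.2.** $D_\pi(S)\subseteq\mathrm{nbc}_\pi(S)$.

*Proof.* Members of $D_\pi(S)$ are shattered. Suppose that $W\supseteq Y-\min Y$, where $S[Y]$ misses $p$ and $-p$. Once $\min Y$ has been set, one of these two patterns agrees with its value. Spoiler plays that pattern on the rest of $Y$ and wins. So $W\notin D_\pi(S)$. ∎

**Lemma 3.3.** $\mathrm{snbc}_\pi(S)\subseteq D_\pi(S)$.

*Proof.* Let $W=\{w_1<\dots<w_r\}\in\mathrm{snbc}_\pi(S)$. Put $F_i=\mathrm{cl}(W_{\ge w_i})$ and $F_{r+1}=\emptyset$. These flats decrease, $\min F_i=w_i$, and $w_i\notin F_{i+1}$. Choose covectors $V_i$ with zero sets $F_i$.

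Builder constructs covectors $A_i$ with zero sets $F_i$, starting from $A_1=V_1$. She plays the values of $A_1$ on the coordinates below $w_1$, where $A_1$ has no zeros.

Suppose that $A_i$ agrees with the play below $w_i$. The covectors $A_i\circ V_{i+1}$ and $A_i\circ(-V_{i+1})$ also agree with it there. They have zero set $F_{i+1}$ and take opposite non-zero values at $w_i$. Let $A_{i+1}$ be the one that matches Spoiler's move at $w_i$. Builder plays its values until $w_{i+1}$ is reached, or to the end if $i=r$. These values are non-zero.

The outcome is $A_{r+1}$, which lies in $S$. ∎

The next lemma is the classical pairing argument for broken circuits. For general lattices, compare Blass and Sagan [BS].

**Lemma 3.4.** *For every flat $F$,*
$$\mu(F)=\sum_{W\in\mathrm{snbc}_\pi(S),\ \mathrm{cl}(W)=F}(-1)^{|W|}.$$

*Proof.* The right side is $1$ for $F=\emptyset$. Let $F\ne\emptyset$ and $m=\min F$. For $W\subseteq F-m$ we have $m=\min\mathrm{cl}(W+m)$. Therefore $W\in\mathrm{snbc}_\pi(S)$ if and only if $W+m\in\mathrm{snbc}_\pi(S)$. So the signs $(-1)^{|W|}$ of the members of $\mathrm{snbc}_\pi(S)$ inside $F$ sum to zero. This is the recursion that defines $\mu$. ∎

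If $W$ is strongly shattered, then all its subsets are flats. Hence $W\in\mathrm{snbc}_\pi(S)$ and $|\mu(W)|=1$. With (D1) and the three lemmas, this proves Theorem 3.1.

## 4 The case of equality

We now state the main theorem.

**Theorem 4.1.** *For a non-empty system $S$, the following are equivalent.*

1. *$S$ is the set of topes of a COM.*
2. *$|S|=\sum_{F\text{ flat}}|\mu(F)|$.*
3. *$D_\pi(S)=\mathrm{snbc}_\pi(S)$ for every order $\pi$.*
4. *$D_\pi(S)=\mathrm{nbc}_\pi(S)$ for every order $\pi$.*
5. *$|S|=\frac1{n!}\sum_\pi|\mathrm{nbc}_\pi(S)|$.*

*When they hold, the covectors of $S$ form such a COM. In particular, for symmetric $S$, each of statements 2–5 characterizes the tope sets of oriented matroids.*

Theorem 3.1 gives $2\Rightarrow3$ and $4\Leftrightarrow5$. Section 4.1 proves $1\Rightarrow2$ and $3\Rightarrow4$. Sections 4.2 and 4.3 prove $4\Rightarrow1$.

### 4.1 Equality in the lower bound

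For completeness, we first prove Zaslavsky's formula for COMs in our notation.

**Lemma 4.2.** *Let $S$ be the set of topes of a COM $L$, and let $W$ be shattered.*

1. *$W$ lies in a flat.*
2. *If $x\notin W$ and $W+x$ lies in a flat, then $x\in\mathrm{cl}(W)$ if and only if $W+x$ is not shattered.*
3. *Shattered sets with the same closure have the same size.*

*Proof.* Every $V\in L$ is a covector of $S$, by face symmetry and the identity $V\circ f=V\circ(-(V\circ(-f)))$.

We claim that every sign vector on a shattered set extends to a member of $L$. This is clear for vectors without zeros. Otherwise, replace one zero by $+$ and by $-$, extend both vectors by induction on the number of zeros, and apply strong elimination at that coordinate. Applied to the zero vector on $W$, the claim gives item 1.

If $W+x$ is shattered, extend the vector that is zero on $W$ and $+$ at $x$. This shows $x\notin\mathrm{cl}(W)$. Conversely, let $x\notin\mathrm{cl}(W)$. Choose a covector $V$ that vanishes on $W+x$ and a covector $V'$ with zero set $\mathrm{cl}(W)$. The covectors $V\circ(\pm V')$ vanish on $W$ and have opposite signs at $x$. Composing them with members of $S$ yields every pattern on $W+x$. This proves item 2.

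Suppose item 3 fails. Choose shattered sets $W,W'$ with a common closure $F$, with $|W|<|W'|$, and with $|W\cap W'|$ as large as possible. By item 2, $W\not\subseteq W'$. Pick $w\in W-W'$. Again by item 2, $\mathrm{cl}(W-w)\ne F$, so there is $x\in W'-\mathrm{cl}(W-w)$.

Now $W''=W-w+x$ is shattered and $W''+w=W+x$ is not. Hence $w\in\mathrm{cl}(W'')$, and $\mathrm{cl}(W'')=F$. The pair $W'',W'$ contradicts our choice. ∎

**Lemma 4.3.** *Statement 1 implies statement 2.*

*Proof.* Fix $\pi$ and let $W\in\mathrm{nbc}_\pi(S)$. By Lemma 4.2, $W$ lies in a flat. Suppose that $x\in\mathrm{cl}(W_{\ge w})$ and $x<w$ for some $w\in W$. Then $W_{\ge w}+x$ is not shattered, so it is two-sided by Lemma 2.5. This makes $W_{\ge w}$ a broken set, which is impossible.

Thus $\mathrm{nbc}_\pi(S)\subseteq\mathrm{snbc}_\pi(S)$, and so $|\mathrm{snbc}_\pi(S)|=|S|$. By item 3 of Lemma 4.2, the sums in Lemma 3.4 have no cancellation. Therefore $\sum_F|\mu(F)|=|\mathrm{snbc}_\pi(S)|$. ∎

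**Lemma 4.4.** *Statement 3 implies statement 4.*

*Proof.* Let $W\in\mathrm{nbc}_\pi(S)$. By (D2) and statement 3, $W\in\mathrm{snbc}_\sigma(S)$ for some order $\sigma$. So $W$ lies in a flat.

Suppose that $W\notin\mathrm{snbc}_\pi(S)$. Then there are $w\in W$ and $x<w$ with $x\in\mathrm{cl}(W')$, where $W'=W_{\ge w}$. Since $W'$ is not a broken set, $W'+x$ is not two-sided. By Lemma 2.5 it is shattered.

Take an order $\tau$ that begins with $x$, followed by the elements of $W'$. Then $W'+x\in D_\tau(S)=\mathrm{snbc}_\tau(S)$. So the $\tau$-least element of $\mathrm{cl}(W')$ belongs to $W'$. But this element is $x$, a contradiction. Hence $W\in\mathrm{snbc}_\pi(S)=D_\pi(S)$. ∎

### 4.2 Operations on tight systems

Call a non-empty system **tight** if it satisfies statement 4.

**Lemma 4.5.** *Let $S$ be tight, let $e$ be the least element of $\pi$, and let $U=S[X-e]$. If $W\in\mathrm{nbc}_\pi(U)$ is shattered by $S_+$, then $W\in D_\pi(S_+)$. The same holds for $S_-$.*

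*Proof.* We first show that $W$ contains no broken set of $S$. Let $Y$ be two-sided for $S$. If $e\notin Y$, then $Y$ is two-sided for $U$, so $Y-\min Y\not\subseteq W$. If $e\in Y$, then $e=\min Y$, and one of the two missing patterns is $+$ at $e$. So $S_+$ does not shatter $Y-e$, and again $Y-\min Y\not\subseteq W$.

Thus $W\in\mathrm{nbc}_\pi(S)=D_\pi(S)$. By (2), $W$ belongs to $D_\pi(S_+)$ or to $D_\pi(S_-)$. In the second case both halves shatter $W$, so $S$ shatters $W+e$. No broken set contains $e$. Hence $W+e\in\mathrm{nbc}_\pi(S)=D_\pi(S)$, and (2) gives $W\in D_\pi(S_+)$. ∎

**Lemma 4.6.** *Projections and non-empty restrictions of tight systems are tight.*

*Proof.* It suffices to remove one coordinate $e$. Let $U=S[X-e]$ and let $\pi$ be an order of $X-e$.

For a non-empty half, say $S_+$, extend $\pi$ by making $e$ least. Since $\mathrm{nbc}_\pi(S_+)\subseteq\mathrm{nbc}_\pi(U)$, Lemma 4.5 gives $\mathrm{nbc}_\pi(S_+)\subseteq D_\pi(S_+)$.

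For $U$, extend $\pi$ by making $e$ largest. If a two-sided set contains $e$, then so does its broken set. Hence $\mathrm{nbc}_\pi(U)\subseteq\mathrm{nbc}_\pi(S)=D_\pi(S)$, and (D3) gives $\mathrm{nbc}_\pi(U)\subseteq D_\pi(U)$. ∎

The next lemma passes from counting to structure. Its conclusion is a form of the gatedness condition of [dS, KM], which in turn extends Lawrence's total asymmetry [La].

**Lemma 4.7.** *If $S$ is tight and $S_V$ is symmetric, then $V$ is a covector of $S$.*

*Proof.* We must show $S_V=S[V^0]$. We use induction on the number of non-zero entries of $V$. If there are none, there is nothing to prove.

Suppose there is one, say $V(e)=+$. Choose $\pi$ with $e$ least, and put $U=S[X-e]$. If $U\ne S_+$, then by (D1) there is an inclusion-minimal set $W\in D_\pi(U)-D_\pi(S_+)$. By Lemmas 3.2 and 4.5, $S_+$ does not shatter $W$. Since $S_+$ is symmetric, $W$ is two-sided for $S_+$. By Lemma 3.2, $W-\min W\notin D_\pi(S_+)$. But $W-\min W\in D_\pi(U)$, contradicting minimality.

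In general, pick $e$ with $V(e)\ne0$, and let $V'$ be $V$ with this entry replaced by zero. The system $S_{V'}$ is tight, and $S_V$ is one of its halves. By the previous case,
$$S_V=S_{V'}[V^0]=(S[X-e])_{V|_{X-e}}.$$
The induction hypothesis, applied to the tight system $S[X-e]$, shows that this equals $S[V^0]$. ∎

### 4.3 Tight systems are COMs

**Lemma 4.8.** *Let $T$ be a tight system on $B+e$, where $e\notin B$. Suppose that $T$ shatters $B$, but neither $T_+$ nor $T_-$ does. Then $T$ is symmetric.*

*Proof.* Let $N$ be the complement of $T$. Choose $u,v\in N$ with $u(e)=+$ and $v(e)=-$, at the smallest possible Hamming distance. Let $Z$ be the set on which they differ. Since $T$ shatters $B$, we have $|Z|\ge2$.

By minimality, $u$ and $v$ are the only members of $N$ that agree with $u$ outside $Z$. The corresponding restriction of $T$ is therefore symmetric. By Lemma 4.7 it equals $T[Z]$. Hence $N$ contains every $w$ with $w|_Z=\pm u|_Z$.

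Conversely, let $w\in N$, say with $w(e)=+$. Replacing $w|_Z$ by $v|_Z$ gives a member of $N$ that is $-$ at $e$. Its distance from $w$ is at least $|Z|$, which forces $w|_Z=u|_Z$. The case $w(e)=-$ is the same. Thus $N=\{w:w|_Z=\pm u|_Z\}$, and $T=-T$. ∎

**Lemma 4.9.** *If $S$ is tight and $Y\subseteq X$, then every covector of $S[Y]$ extends to a covector of $S$.*

*Proof.* We use induction on $n$. By Lemma 4.6 and the induction hypothesis, we may assume $Y=X-e$.

Let $V$ be a covector of $S[X-e]$, and let $T$ be the restriction of $S$ by $(V,0)$. Then $T$ is a tight system on $V^0+e$, and $U=T[V^0]$ is symmetric. By Lemma 4.7, it suffices to show that one of $T,T_+,T_-$ is symmetric. Call an inclusion-maximal member of $\mathrm{str}(U)$ a *base*.

*Case 1: some half of $T$, say $T_+$, shatters some base $B$.* The system $T_+$ is tight and has fewer than $n$ coordinates. By induction, the zero vector on $B$ extends to a covector $A$ of $T_+$. By Lemma 4.7, $(A,+)$ is a covector of $T$, so $A$ is a covector of $U$. Since $U$ is symmetric, so is $-A$.

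If $A(z)\ne0$ for some $z$, then the vectors $(\pm A)\circ f$ with $f\in U$ show that $U$ shatters $B+z$. This contradicts the maximality of $B$. Hence $A=0$, and $T_+$ is symmetric.

*Case 2: no half of $T$ shatters a base.* By Lemmas 4.6 and 4.8, $T[B+e]$ is symmetric for every base $B$.

We claim that every set $W$ not shattered by $T$ is two-sided for $T$. If $U$ does not shatter $W-e$, then $W-e$ is two-sided, because $U$ is symmetric. Otherwise $W\subseteq B+e$ for some base $B$, so $T[W]$ is symmetric. The claim follows in both cases.

Put $T'=T\cup(-T)$ and fix an order $\pi$. Every two-sided set of $T$ is two-sided for $T'$. So a member of $\mathrm{nbc}_\pi(T')$ contains no broken set of $T$. In particular it is not two-sided for $T$, and by the claim it is shattered by $T$. Therefore
$$|T'|\le|\mathrm{nbc}_\pi(T')|\le|\mathrm{nbc}_\pi(T)|=|T|,$$
and $T$ is symmetric. ∎

**Lemma 4.10.** *The covectors of a tight system $S$ form a COM whose set of topes is $S$.*

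*Proof.* By Lemma 2.5, only strong elimination remains. Let $V,V',\Delta,x$ be as in Definition 2.7, and put $Y=(X-\Delta)+x$.

The vectors $A=(V\circ V')|_Y$ and $A'=(V'\circ V)|_Y$ are covectors of $S[Y]$. They have opposite signs at $x$ and agree elsewhere. Let $A''$ be $A$ with its entry at $x$ replaced by zero. For every $g\in\{+,-\}^Y$, the vector $A''\circ g$ equals $A\circ g$ or $A'\circ g$. So $A''$ is a covector of $S[Y]$. Its extension from Lemma 4.9 is the required covector. ∎

This completes the proof of Theorem 4.1. Its last assertion holds because the zero vector is a covector of every symmetric system.

**Example 4.11.** One order does not suffice in statement 4. Let $S$ consist of the ten vectors on $X=\{a,b,c,d\}$ that are non-constant on both $\{a,c,d\}$ and $\{b,c,d\}$. These two triples and $X$ are two-sided, and all other sets are shattered. Hence $|\mathrm{nbc}_\pi(S)|=10$ for $c<d<a<b$, whereas $|\mathrm{nbc}_\pi(S)|=12$ for $a<b<c<d$.

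## 5 Commutativity from few orders

We return to the identities (1) and to SE systems. Throughout, $\Pi$ is a non-empty set of orders of $X$.

### 5.1 Testing for SE

**Theorem 5.1.** *For $1\le d\le n-1$, the following are equivalent.*

1. *Every system $S$ on $X$ of VC-dimension at most $d$ whose shifts $D_\pi(S)$, $\pi\in\Pi$, coincide is SE.*
2. *For every $d$-element set $Y\subseteq X$ and every $z\notin Y$, some order in $\Pi$ puts $z$ above all of $Y$.*

Sets of orders with property 2 were introduced by Dushnik [Du]. Their least size is $2$ for $d=1$ and $n$ for $d=n-1$. For fixed $d\ge2$ it is $\Theta(\log\log n)$, by Spencer [Sp].

Let $h_W$ be the real function that is $1$ on the vectors that are $+$ throughout $W$, and $0$ elsewhere. The following lemma is known [RM, Me].

**Lemma 5.2.** *The functions $h_W$, $W\in D_\pi(S)$, form a basis of $\mathbb R^S$.*

*Proof.* By (D1), independence suffices. We use induction on $n$, with $e$ the largest element. By Lemma 2.2,
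$$D_\pi(S)=D_\pi(S_+\cup S_-)\ \cup\ \{W+e:W\in D_\pi(S_+\cap S_-)\}.$$
Write a linear combination accordingly as $a+h_{\{e\}}b$. If it vanishes on $S$, then $b$ vanishes on $S_+\cap S_-$, so the coefficients of $b$ are zero. Then $a$ vanishes on $S_+\cup S_-$, so its coefficients are zero too. ∎

*Proof of Theorem 5.1.* For $2\Rightarrow1$ we refine the unique expansion argument of [RM]. Let $D$ be the common shift, let $Y$ be shattered, and expand $h_Y=\sum_{W\in D}c_Wh_W$ on $S$.

Let $z\notin Y$. Since $|Y|\le d$, some $\pi\in\Pi$ has an initial segment $I$ with $Y\subseteq I$ and $z\notin I$. By (D3) and Lemma 5.2 applied to $S[I]$, the function $h_Y$ has an expansion that uses only sets $W\in D$ inside $I$. By uniqueness, $c_W=0$ whenever $z\in W$.

So only subsets of $Y$ occur. Since $Y$ is shattered, the functions $h_W$ with $W\subseteq Y$ are independent on $S$. This forces $Y\in D$. Thus $|\mathrm{str}(S)|=|S|$, all $n!$ shifts equal $\mathrm{str}(S)$, and $S$ is SE by (1).

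For $1\Rightarrow2$, suppose that $Y$ and $z$ violate property 2. Let $S$ consist of the vectors that are $-$ outside $Y+z$ and satisfy
$$f(z)=+\iff f\text{ is }+\text{ throughout }Y.$$
Then $|S|=2^d$, so the VC-dimension is at most $d$. Every proper subset of $Y$ is strongly shattered.

For $\pi\in\Pi$, the largest element $y$ of $Y$ lies above $z$. Builder wins the game for $\{z\}$ by playing $-$ outside $Y+z$, playing $+$ on $Y-y$, and copying the value of $z$ to $y$. By counting, $D_\pi(S)$ consists of $\{z\}$ and the proper subsets of $Y$. So these shifts coincide. They omit the shattered set $Y$, and hence $S$ is not SE. ∎

### 5.2 Recovering str and sstr

**Theorem 5.3.** *Each identity in (1), with $\pi$ ranging only over $\Pi$, holds for all systems on $X$ if and only if every subset of $X$ is an initial segment of an order in $\Pi$. The least size of such a set $\Pi$ is $\binom n{\lfloor n/2\rfloor}$.*

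*Proof.* Sufficiency follows from (D1) and (D2), since final segments are complements of initial segments.

Suppose that $Y$ is an initial segment of no order in $\Pi$, and put
$$S=\Big\{f: f(z)=\prod_{y\in Y}f(y)\ \text{ for all }z\notin Y\Big\}.$$
This system shatters $Y$. In every $\pi\in\Pi$, some $z\notin Y$ precedes $\max Y$, so Spoiler wins the game for $Y$ with his last move. Thus the identity for $\mathrm{str}$ fails.

Let $N$ be the complement of $S$. Negating the formula of Lemma 2.2 gives $X-Y\in D_\pi(N)$ for all $\pi\in\Pi$. But $N$ does not strongly shatter $X-Y$, because $S$ shatters $Y$. Thus the identity for $\mathrm{sstr}$ fails.

The least size is the number of chains needed to cover the subsets of $X$. By the theorems of Sperner and Dilworth, it is $\binom n{\lfloor n/2\rfloor}$. ∎

## 6 Orientations of matroids and graphs

Let $M$ be a loopless matroid on $X$, with Tutte polynomial $T_M$. Choose an arbitrary pattern $p_C\in\{+,-\}^C$ for every circuit $C$, and put
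$$S=\{f\in\{+,-\}^X: f|_C\ne\pm p_C\text{ for every circuit }C\}.$$

**Theorem 6.1.** *We have $|S|\le T_M(2,0)$. Equality holds if and only if the patterns $\pm p_C$ are the signed circuits of an oriented matroid.*

We use three standard facts; see [BLSWZ].

- For every order $\pi$, the family $\mathrm{NBC}_\pi(M)$ of sets containing no $C-\min C$ has $T_M(2,0)\geq 1$ members.
- The topes of a loopless oriented matroid are the vectors in $\{+,-\}^X$ that extend no signed circuit. They shatter exactly the independent sets, and on each circuit they miss exactly its two signings.
- An orientation of $M$ has $T_M(2,0)$ topes [Za, LV].

*Proof.* The second and third facts give equality for oriented matroids. For the rest we may assume $S\neq\emptyset$. Every circuit of $M$ is two-sided for $S$, so
$$D_\pi(S)\subseteq\mathrm{nbc}_\pi(S)\subseteq\mathrm{NBC}_\pi(M).$$
This proves the inequality.

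If equality holds, then these three families coincide for every $\pi$. Since $S$ is symmetric, Theorem 4.1 shows that it is the set of topes of an oriented matroid. Every member of $\mathrm{NBC}_\pi(M)$ is independent in $M$, and every independent set belongs to $\mathrm{NBC}_\pi(M)$ when it is an initial segment of $\pi$. By (1), $\mathrm{str}(S)$ is therefore the family of independent sets of $M$. So the underlying matroid is $M$. Since the topes miss $\pm p_C$, these are its signed circuits. ∎

For uniform $M$, this is the characterization of Gärtner and Welzl [GW].

For a graph $G$, forbid on each cycle one arbitrary orientation together with its reverse. The Sandwich theorem, used as in [Mo, Section 9], bounds the number of remaining orientations by the number of forests of $G$. Theorem 6.1 lowers this bound to $T_G(2,0)$, the number of acyclic orientations [St], and forbidding the directed cycles attains it. For the complete graph $K_m$, the bound drops from at least $m^{m-2}$ to $m!$.

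Example 4.11 and Theorem 5.1 leave the following open.

**Question 6.2.** Is there a set of polynomially many orders of $X$ on which it suffices to check statement 4 of Theorem 4.1?

## References

[ARS] R. P. Anstee, L. Rónyai, A. Sali. Shattering news. *Graphs Combin.* 18 (2002).

[BCDK] H.-J. Bandelt, V. Chepoi, A. Dress, J. Koolen. Combinatorics of lopsided sets. *European J. Combin.* 27 (2006).

[BCK] H.-J. Bandelt, V. Chepoi, K. Knauer. COMs: complexes of oriented matroids. *J. Combin. Theory Ser. A* 156 (2018).

[BLSWZ] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, G. M. Ziegler. *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.

[BR] B. Bollobás, A. J. Radcliffe. Defect Sauer results. *J. Combin. Theory Ser. A* 72 (1995).

[BS] A. Blass, B. E. Sagan. Möbius functions of lattices. *Adv. Math.* 127 (1997).

[DPW] G. Dorpalen-Barry, N. Proudfoot, J. Wang. Equivariant cohomology and conditional oriented matroids. arXiv:2208.04855.

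[dS] I. P. F. da Silva. Axioms for maximal vectors of an oriented matroid. *European J. Combin.* 16 (1995).

[Du] B. Dushnik. Concerning a certain set of arrangements. *Proc. Amer. Math. Soc.* 1 (1950).

[GW] B. Gärtner, E. Welzl. Vapnik–Chervonenkis dimension and (pseudo-)hyperplane arrangements. *Discrete Comput. Geom.* 12 (1994).

[KM] K. Knauer, T. Marc. On tope graphs of complexes of oriented matroids. arXiv:1701.05525.

[La] J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific J. Math.* 104 (1983).

[LV] M. Las Vergnas. Convexity in oriented matroids. *J. Combin. Theory Ser. B* 29 (1980).

[Me] T. Mészáros. Standard monomials and extremal point sets. arXiv:1908.03045.

[Mo] S. Moran. *Shattering Extremal Systems*. Master's thesis, Saarland University, 2012. arXiv:1211.2980.

[Pa] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[RM] L. Rónyai, T. Mészáros. Some combinatorial applications of Gröbner bases. In *Algebraic Informatics*, LNCS 6742, 2011.

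[Sp] J. Spencer. Minimal scrambling sets of simple orders. *Acta Math. Acad. Sci. Hungar.* 22 (1971).

[St] R. P. Stanley. Acyclic orientations of graphs. *Discrete Math.* 5 (1973).

[VG] A. N. Varchenko, I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21 (1987).

[Za] T. Zaslavsky. Facing up to arrangements. *Mem. Amer. Math. Soc.* 154 (1975).
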